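# Adaptivity Gap and Approximability of Two-Stage Robust Packing under Operator-Norm Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-stage adjustable robust packing linear programs whose $m\times n$ second-stage matrix is $\bar B+W\circ\Delta$. The nominal matrix $\bar B$ and the entrywise weights $W$ are non-negative, and the perturbation $\Delta\ge0$ has $\ell_p\to\ell_q$ operator norm at most one. Extreme choices of $(p,q)$ give constraint-wise sets, products of column simplices, and the diagonal set on which static solutions fail. We ask what happens between these extremes, and in particular for the spectral norm.

We determine the order of the worst-case adaptivity gap for every fixed $p>1$ and every $q$. With $k=\min(m,n)$, it is $\Theta((\ln k)^{1/p})$ for $p\le q<\infty$ and $\Theta(k^{1/q-1/p})$ for $q<p$. For the spectral norm it is $(1+o(1))\sqrt{\ln k}$.

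For $p>1$ and $q\le p$, a linear program of polynomial size approximates the adjustable problem within a constant factor. When $\bar B=0$, we find the best constant achievable for the optimal value unless $\mathsf P=\mathsf{NP}$. For the spectral norm this constant is $2$.

## 1 Introduction

Robust optimization protects a decision against all data in a prescribed uncertainty set [2]. In the adjustable version [3], part of the decision may wait until the data are known. Waiting improves the guarantee but usually makes it intractable to compute. It is therefore useful to know how much waiting is worth, and how well that worth can be estimated.

We consider the two-stage packing problem

$$
z_{\mathsf{AR}}=\sup_{x\ge0,\ Ax\le h}\Big(c^Tx+\inf_{B\in\mathcal U}\ \max_{y\ge0}\{d^Ty\mid Ax+By\le h\}\Big),\tag{1.1}
$$

where $c,d\ge0$, the matrix $A$ is arbitrary, and $\mathcal U\subseteq\mathbb R^{m\times n}_+$. Rows model resources and columns model demands with uncertain requirements. The static problem chooses $y$ in advance:

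$$
z_{\mathsf{Rob}}=\sup\{c^Tx+d^Ty\mid Ax+By\le h\ \ \forall B\in\mathcal U,\ \ x,y\ge0\}.\tag{1.2}
$$

The ratio $z_{\mathsf{AR}}/z_{\mathsf{Rob}}$ is the *adaptivity gap*.

The gap is one for constraint-wise sets, that is, products of row sets [3]. Bertsimas, Goyal and Lu [5] characterize it by a measure of non-convexity, which equals $m$ for non-negative diagonal matrices of trace at most one. Awasthi, Goyal and Lu [1] treat sets described by constraints on single rows and single columns. They prove a gap of $O(\log n\log(m+n))$, show that products of column simplices are the worst case, and prove $\Omega(\log n)$-hardness of approximation. In their class, no efficient method does much better than the static solution.

These three examples belong to one family. For $\bar B,W\in\mathbb R_+^{m\times n}$, let

$$
\mathcal U=\{\bar B+W\circ\Delta\mid \Delta\ge0,\ \|\Delta\|_{p\to q}\le1\},\qquad \|\Delta\|_{p\to q}=\max_{\|y\|_p\le1}\|\Delta y\|_q,\tag{1.3}
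$$

where $\circ$ is the entrywise product. The entry $W_{ij}$ is the largest possible overrun of demand $j$ on resource $i$, and it may be zero. For $q=\infty$ the set is constraint-wise. For $(p,q)=(1,1)$ it is a product of column simplices. For $(p,q)=(\infty,1)$, $W=I$ and $\bar B=0$, it is the diagonal set.

So the gap is one, polylogarithmic and linear at three corners of the square of parameters $(1/p,1/q)$. *How do static solutions perform inside the square, and are they still close to the best efficient approximation?*

The edge $p=1$ consists of column-wise sets and is covered by [1], so we take $p>1$. The center of the square is the spectral norm, a standard model of matrix uncertainty [2, 9]. General operator norms are used in robust regression [4].

The existing bounds do not settle these cases. A spectral-norm constraint couples all rows and columns, so it lies outside the class of [1]. Bertsimas, Na, Stellato and Wang [6] bound the gap through the factor by which the product of the row projections must be shrunk to fit inside $\mathcal U$. For the spectral norm that factor can be $\sqrt m$.

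### 1.1 Our Contributions

Fix $p\in(1,\infty]$ and $q\in[1,\infty]$, with conjugate exponents $p'$ and $q'$. Let $k=\min(m,n)$, and let $\Gamma$ denote Euler's gamma function. Let $G_{p,q}(m,n)$ be the supremum of the adaptivity gap over instances of (1.3) with at most $m$ rows, at most $n$ second-stage columns, and $0<z_{\mathsf{Rob}}<\infty$. Asymptotic statements refer to $k\to\infty$ and are uniform in $\max(m,n)$.

| Range ($p>1$) | Adaptivity gap $G_{p,q}(m,n)$ | Approximation threshold for $z_{\mathsf{AR}}$ when $\bar B=0$ |
|---|---|---|
| $q=\infty$ | $1$ (known [3]) | $1$ |
| $p<q<\infty$ | $\Theta((\ln k)^{1/p})$ | not determined here |
| $p=q<\infty$ | $(1+o(1))\,\Gamma(p')^{1/p'}(\ln k)^{1/p}$ | $p'$ |
| $q<p$ | $\Theta(k^{1/q-1/p})$ | $(1+p'/q)^{1/p'+1/q}$ |

**Adaptivity Gap.** The gap changes from sublogarithmic to polynomial as one crosses the line $p=q$. On that line we obtain the leading constant, which is $1$ for the spectral norm. The upper bounds hold for every nominal matrix. The lower bounds use $\bar B=0$ and explicit $0$–$1$ matrices $W$.

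**Approximation and Hardness.** For $q\le p$ and $q<\infty$, put

$$
\rho=(1+p'/q)^{1/p'+1/q}.
$$

When $\bar B=0$, one linear program gives a first-stage decision together with a guarantee that is within $\rho+\epsilon$ of $z_{\mathsf{AR}}$. Approximating $z_{\mathsf{AR}}$ within $\rho-\epsilon$ is NP-hard. For arbitrary $\bar B$ the factor remains constant, and it is $16+\epsilon$ for the spectral norm. Thus the logarithmic hardness of [1] disappears in this range, and an efficient method beats the static solution by an unbounded factor.

**Techniques and Related Work.** For $q\le p$ and $\bar B=0$, we show that finding the worst matrix is exactly an assignment problem with concave costs. The use of matrices with one non-zero entry per column comes from [1]. We prove that such matrices are optimal here by means of the classical converse of Schur's test [12]. The gap bounds round a dual solution of the static problem with exponential clocks, a device used for multiway cut in [7].

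With $0$–$1$ weights and unit data, our assignment problem is a case of the concave-cost set cover problem of Cardinal and Dumeunier [8]. Their greedy analysis gives the same factor as our Lemma 6.2 in that case. We need arbitrary weights, and a relaxation that can be optimized jointly with $x$. Our hardness proof adapts their majorization argument from convex to concave powers, and rests on [10, 11].

**Outline.** Section 2 derives the assignment formulation and Section 3 proves hardness. Sections 4 and 5 bound the adaptivity gap from above and below. Section 6 gives the approximation algorithm. Section 7 compares the results with those for column-wise sets.

## 2 Adjustable Robust Problem: An Assignment Formulation

We write $e$ for the all-ones vector, and call $\Delta$ *admissible* if $\Delta\ge0$ and $\|\Delta\|_{p\to q}\le1$. Define

$$
\frac1r=\max\Big\{\frac1q-\frac1p,\,0\Big\},\qquad \frac1\theta=1+\frac1r,\qquad \alpha=\frac\theta{p'}.
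$$

If $q\le p$ and $q<\infty$, then $\alpha<1$ and $\rho=\alpha^{-1/\theta}$. For the spectral norm, $\theta=1$ and $\alpha=1/2$.

### 2.1 One-stage Problems

Columns with $d_j=0$ can be deleted. If a remaining column of $\bar B+W$ is zero, both problems are unbounded. We therefore assume that $d>0$ and that $\bar B+W$ has no zero column.

For a residual capacity $g=h-Ax\ge0$, let $Q(g)$ and $R(g)$ be the adjustable and static second-stage values. Linear programming duality gives

$$
Q(g)=\inf\{g^Tv\mid B^Tv\ge d,\ B\in\mathcal U,\ v\ge0\}.\tag{2.1}
$$

Each row of an admissible matrix ranges over the non-negative part of the unit $\ell_{p'}$ ball. Writing $\bar B_i$ and $W_i$ for rows, we get

$$
R(g)=\max\{d^Ty\mid \bar B_i^Ty+\|W_i\circ y\|_p\le g_i\ \ \forall i,\ \ y\ge0\}.
$$

Since $c^Tx\ge0$, a bound $Q\le G\cdot R$ with $G\ge1$ implies $z_{\mathsf{AR}}\le G\,z_{\mathsf{Rob}}$.

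Every one-stage value in this paper is the limit of its values at $g+\epsilon e$ as $\epsilon\downarrow0$. For $Q$ this follows from (2.1), and for the maximization problems it follows from compactness. Hence we assume $g>0$. Slater's condition then holds, and convex duality gives

$$
R(g)=\min\{g^Tu\mid(\bar B+W\circ D)^Tu\ge d,\ \ u,D\ge0,\ \ \|D_i\|_{p'}\le1\ \ \forall i\}.\tag{2.2}
$$

Fixing an optimal $D$ and choosing a basic optimal $u$, we may assume that $u$ has at most $k$ non-zero entries.

### 2.2 The Assignment Problem

Let $N_i=\{j\mid W_{ij}>0\}$. An *assignment* for $b\in\mathbb R^n_+$ is a partition of the support of $b$ into possibly empty sets $S_i\subseteq N_i$. Define the row costs and the optimal value by

$$
C_i=g_i\Big(\sum_{j\in S_i}(b_j/W_{ij})^{p'}\Big)^{1/p'},\qquad \Phi(g,b)=\min_{(S_i)}\Big(\sum_iC_i^\theta\Big)^{1/\theta}.\tag{2.3}
$$

**Theorem 2.1.** *If $p>1$, $q\le p$ and $\bar B=0$, then $Q(g)=\Phi(g,d)$.*

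The theorem follows from (2.1) and Lemmas 2.2 and 2.4. The first of these holds for every $q$.

**Lemma 2.2.** *If $b$ has an assignment, there are $v\ge0$ and an admissible $\Delta$ with $(W\circ\Delta)^Tv=b$ and $g^Tv=\Phi(g,b)$. Each column of $\Delta$ has at most one non-zero entry.*

*Proof.* Take an optimal assignment and write $\Phi=\Phi(g,b)$. For rows with $S_i\ne\emptyset$, put

$$
s_i=(C_i/\Phi)^{1-\theta},\qquad v_i=\frac{C_i}{g_is_i},\qquad \Delta_{ij}=\frac{b_j}{v_iW_{ij}}\quad(j\in S_i).
$$

Set all other entries to zero. Then $(W\circ\Delta)^Tv=b$ and $g^Tv=\Phi^{1-\theta}\sum_iC_i^\theta=\Phi$. Also $\|s\|_r\le1$, because $1-\theta=\theta/r$.

Row $i$ of $\Delta$ has $\ell_{p'}$ norm $s_i$, so $|(\Delta y)_i|\le s_i\|y_{S_i}\|_p$. The sets $S_i$ are disjoint, so the vector $(\|y_{S_i}\|_p)_i$ has $\ell_p$ norm at most $\|y\|_p$. Therefore $\|\Delta y\|_q\le\|s\|_r\|y\|_p$. This uses Hölder's inequality if $q<p$, and $\|\cdot\|_q\le\|\cdot\|_p$ otherwise. ∎

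For the reverse inequality we use the following form of the converse of Schur's test. Appendix A contains a proof.

**Lemma 2.3.** *Let $q\le p$ and let $\Delta$ be admissible. Then $\Delta_{ij}=s_iP_{ij}^{1/p'}K_{ij}^{1/p}$ for some $s,P,K\ge0$ such that $\|s\|_r\le1$, the row sums of $P$ are at most one, and the column sums of $K$ are at most one. For $p=\infty$ the last factor is read as $1$.*

**Lemma 2.4.** *Let $q\le p$. If $\Delta$ is admissible, $v\ge0$ and $(W\circ\Delta)^Tv\ge b\ge0$, then $\Phi(g,b)\le g^Tv$.*

*Proof.* By Lemma 2.3 and Hölder's inequality,

$$
b_j\le\sum_iv_is_iW_{ij}P_{ij}^{1/p'}K_{ij}^{1/p}\le\Big(\sum_i(v_is_iW_{ij})^{p'}P_{ij}\Big)^{1/p'}.
$$

Discard the columns with $b_j=0$, and put $\varphi_{ij}=(v_is_iW_{ij}/b_j)^{p'}P_{ij}$. Then $\sum_i\varphi_{ij}\ge1$, and $\varphi_{ij}=0$ unless $j\in N_i$. Moreover,

$$
F(\varphi):=\sum_ig_i^\theta\Big(\sum_{j\in N_i}\varphi_{ij}(b_j/W_{ij})^{p'}\Big)^\alpha\le\sum_i(g_iv_is_i)^\theta\le(g^Tv)^\theta,
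$$

where the last step is Hölder's inequality with $1/\theta=1+1/r$.

The function $F$ is non-decreasing, so we may reduce $\varphi$ until every column sums to one. It is also concave, so its minimum over this product of simplices is attained at a vertex. The vertices are the assignments, and at a vertex $F=\sum_iC_i^\theta$. ∎

## 3 Hardness of Approximation

As in [1], the hardness result concerns the optimal value.

**Theorem 3.1.** *Let $p>1$, $q\le p$ and $q<\infty$. For every $\epsilon>0$, it is NP-hard to approximate $z_{\mathsf{AR}}$ within $\rho-\epsilon$. This holds even if $\bar B=0$, $W$ is a $0$–$1$ matrix, and $d$ and $h$ are all-ones vectors.*

We use the following form of Feige's theorem [10].

**Theorem 3.2** (Feige, Lovász and Tetali [11])**.** *Fix $a,\delta>0$. Given an integer $t$ and a family of subsets of $[n]$, each of size $n/t$, it is NP-hard to distinguish the following cases.*

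- *Yes: some $t$ of the sets partition $[n]$.*
- *No: for every $i\le at$, any $i$ sets cover at most a fraction $1-(1-1/t)^i+\delta$ of $[n]$.*

**Proof of Theorem 3.1.** We may assume that the family covers $[n]$. We may also assume that $t$ exceeds any given constant, since bounded $t$ can be handled by enumeration. Take $\delta$ small and $a=\ln(1/\delta)$. The bound in the No case then holds for all $i$, because it is at least one for $i>at$.

Let $W$ be the incidence matrix of the family, with one row for each set. Let $A=0$, $c=0$, $\bar B=0$, $d=e$ and $h=e$. By Theorem 2.1,

$$
z_{\mathsf{AR}}^\theta/n^\alpha=\min_{(S_i)}\sum_i(|S_i|/n)^\alpha .
$$

In the Yes case this is at most $t^{1-\alpha}$.

In the No case, let $\beta_1,\beta_2,\dots$ be the sequence whose $i$-th partial sum is $\min\{1,\,1-(1-1/t)^i+\delta\}$. It is non-increasing and sums to one. For every assignment it majorizes the sequence $(|S_i|/n)_i$, so concavity gives $\sum_i(|S_i|/n)^\alpha\ge\sum_i\beta_i^\alpha$.

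Let $N$ be the largest integer with $(1-1/t)^N\ge\delta$. Then $(1-1/t)^N<2\delta$, and $\beta_i\ge t^{-1}(1-1/t)^{i-1}$ for $i\le N$. Using $1-(1-1/t)^\alpha\le\alpha/(t-1)$, we obtain

$$
\sum_i\beta_i^\alpha\ge t^{-\alpha}\,\frac{1-(1-1/t)^{\alpha N}}{1-(1-1/t)^\alpha}\ge t^{1-\alpha}\,\frac{(1-1/t)\,(1-(2\delta)^\alpha)}{\alpha}.
$$

As $\delta\to0$ and $t\to\infty$, the factor separating the two values of $z_{\mathsf{AR}}$ tends to $\alpha^{-1/\theta}=\rho$. ∎

## 4 Upper Bounds on the Adaptivity Gap

If $q=\infty$, the matrix $D$ in (2.2) is admissible, so $Q=R$. The next theorem covers the other cases.

**Theorem 4.1.** *If $1<p\le q<\infty$, then for every $M>1$,*

$$
G_{p,q}(m,n)\le1+\frac M{M-1}\,\Gamma(p')^{1/p'}\big(1+\ln(Mk)\big)^{1/p}.\tag{4.1}
$$

*With $M=2+\ln k$, this is $(1+o(1))\Gamma(p')^{1/p'}(\ln k)^{1/p}$. If $q<p$, then $G_{p,q}(m,n)=O(k^{1/q-1/p})$.*

Let $(u,D)$ be optimal in (2.2), with $u$ supported on at most $k$ rows. In this section $i$ ranges over those rows. Put $Z=g^Tu=R(g)$ and $b=(W\circ D)^Tu$. If $(v,\Delta)$ is given by Lemma 2.2, then

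$$
(\bar B+W\circ\Delta)^T(u+v)\ge\bar B^Tu+b\ge d.
$$

Hence

$$
Q(g)\le Z+\Phi(g,b).\tag{4.2}
$$

We bound $\Phi(g,b)$ by a random assignment. For $j$ in the support of $b$, define

$$
a_i=\frac{g_iu_i}Z,\qquad\pi_{ij}=\frac{u_iW_{ij}D_{ij}}{b_j}.
$$

Both sum to one over $i$. Give each row an independent exponential variable $E_i$ of mean one. Assign column $j$ to the row that minimizes $E_i/\pi_{ij}$ among those with $\pi_{ij}>0$. Let $C_i$ be the resulting row costs.

**Lemma 4.2.** *There are random variables $X_i\ge0$ such that*

$$
C_i/Z=X_i^{1/p'}(a_i/E_i)^{1/p}\qquad\text{and}\qquad\mathbb E\sum_iX_i\le\Gamma(p').
$$

*Proof.* Let $T_j=\min_iE_i/\pi_{ij}$. This is a minimum of independent exponential variables whose rates sum to one. So $T_j$ is exponential with mean one and is independent of the minimizing row, which is $i$ with probability $\pi_{ij}$. Consequently

$$
\mathbb E\big[T_j^{p'-1}\mathbf 1\{j\in S_i\}\big]=\Gamma(p')\,\pi_{ij}.
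$$

Define $X_i=(E_i/a_i)^{p'-1}(C_i/Z)^{p'}$, so that the claimed identity holds. For $j\in S_i$ we have $b_j/W_{ij}=u_iD_{ij}/\pi_{ij}$ and $E_i=\pi_{ij}T_j$. Therefore

$$
X_i=a_iE_i^{p'-1}\sum_{j\in S_i}\Big(\frac{D_{ij}}{\pi_{ij}}\Big)^{p'}=a_i\sum_{j\in S_i}\frac{D_{ij}^{p'}}{\pi_{ij}}\,T_j^{p'-1}.
$$

Taking expectations gives $\mathbb EX_i\le a_i\Gamma(p')\|D_i\|_{p'}^{p'}\le a_i\Gamma(p')$. ∎

**Proof of Theorem 4.1.** First let $p\le q$, so that $\theta=1$. Let $\mathcal E$ be the event that $a_i/E_i\le M$ for all $i$. Since $\Pr(a_i/E_i>s)\le a_i/s$, we have $\Pr(\mathcal E)\ge1-1/M$. Also,

$$
\sum_i\mathbb E\min\{a_i/E_i,M\}\le\sum_i\int_0^M\min\{1,a_i/s\}\,ds=\sum_ia_i\Big(1+\ln\frac M{a_i}\Big)\le1+\ln(Mk).
$$

The last step holds because a distribution on at most $k$ points has entropy at most $\ln k$. Now apply Hölder's inequality jointly to the sum and the expectation. By Lemma 4.2,

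$$
\Pr(\mathcal E)\,\frac{\Phi(g,b)}Z\le\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_i\frac{C_i}Z\Big]\le\Gamma(p')^{1/p'}\big(1+\ln(Mk)\big)^{1/p}.
$$

Together with (4.2), this proves (4.1).

Next let $q<p$, so that $\alpha\le\theta<1$. Put $\gamma=(\theta-\alpha)/(1-\alpha)\in[0,1)$. Since $\theta/p=\theta-\alpha$, Lemma 4.2 and Hölder's inequality give

$$
\Big(\frac{\Phi(g,b)}Z\Big)^\theta\le\mathbb E\sum_iX_i^\alpha\Big(\frac{a_i}{E_i}\Big)^{\gamma(1-\alpha)}\le\Gamma(p')^\alpha\Big(\Gamma(1-\gamma)\sum_ia_i^\gamma\Big)^{1-\alpha}.
$$

We have $\sum_ia_i^\gamma\le k^{1-\gamma}$ and $(1-\gamma)(1-\alpha)=1-\theta=\theta/r$. Hence $\Phi(g,b)=O(k^{1/r})\,Z$, and (4.2) completes the proof. ∎

## 5 Worst Case Instances for the Adaptivity Gap

We now show that Theorem 4.1 is tight.

**Theorem 5.1.** *Let $p>1$ and $q<\infty$.*

1. *If $q<p$, then $G_{p,q}(m,n)\ge k^{1/q-1/p}$.*
2. *If $p\le q$, then $G_{p,q}(m,n)=\Omega((\ln k)^{1/p})$.*
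3. *If $p=q$, then $G_{p,q}(m,n)\ge(1-o(1))\,\Gamma(p')^{1/p'}(\ln k)^{1/p}$.*

All the instances have $A=0$, $c=0$, $\bar B=0$ and $h=e$. For part 1, take $W=I_k$ and $d=e$, which extends the diagonal example of [5]. Then $z_{\mathsf{Rob}}=k$, and Theorem 2.1 gives $z_{\mathsf{AR}}=k^{1/\theta}=k^{1+1/r}$.

### 5.1 Binary Trees: Proof of Part 2

The rows are the $2^T$ leaves of a complete binary tree. Each node $j$ at depth $t\in\{1,\dots,T\}$ is a column with $d_j=2^{-t}$. Let $W_{ij}=1$ if leaf $i$ lies in the subtree of $j$, and $W_{ij}=0$ otherwise.

The pair $u=2^{-T}T^{1/p'}e$, $D=T^{-1/p'}W$ is feasible in (2.2). Thus $z_{\mathsf{Rob}}\le T^{1/p'}$.

Let $v$ and $B=W\circ\Delta$ be feasible in (2.1). Every column of $\Delta$ has $\ell_q$ norm at most one. For a node $j$ at depth $t$, Hölder's inequality gives $\sum_iW_{ij}(2^tv_i)^{q'}\ge1$, and so

$$
\sum_iW_{ij}\min\{1,(2^tv_i)^{q'}\}\ge1.
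$$

Multiply by $2^{-t}$ and sum over all columns. Since $q'>1$, summing two geometric series gives

$$
T\le\sum_{i:\,v_i>0}v_i\sum_{t=1}^T\min\{(2^tv_i)^{-1},(2^tv_i)^{q'-1}\}\le\Big(2+\frac1{1-2^{1-q'}}\Big)e^Tv.
$$

Hence $z_{\mathsf{AR}}=\Omega(T)$ and the gap is $\Omega(T^{1/p})$. Both dimensions are less than $2^{T+1}$, so we can take $T=\lfloor\log_2k\rfloor-1$. ∎

### 5.2 The Sharp Constant: Proof of Part 3

Fix an integer $L\ge2$. The rows are the leaves of a complete $L$-ary tree of depth $T$. There is a column $(w,S)$ for every internal node $w$ and every non-empty set $S$ of children of $w$. In this column, $W$ equals one on the leaves in the subtrees of the members of $S$, and zero elsewhere. If $w$ has depth $t\in\{0,\dots,T-1\}$, let

$$
d_{(w,S)}=L^{-t}\,\nu_{|S|}^{1/p'},\qquad\nu_s=\int_0^1\xi^{s+p'-2}(1-\xi)^{L-s}\,d\xi.
$$

Below, $o_L(1)$ denotes a term that is independent of $T$ and vanishes as $L\to\infty$.

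**The static value.** Let $u=XL^{-T}e$, where $X$ is chosen below. On the support of column $(w,S)$, let $D$ equal $L\nu_{|S|}^{1/p'}/(X|S|)$, and let $D$ be zero elsewhere. This support has $|S|L^{T-t-1}$ rows, so $(W\circ D)^Tu=d$. Every row of $D$ has $\ell_{p'}$ norm one if

$$
X^{p'}=T\sum_{s=1}^L\binom{L-1}{s-1}\nu_s\Big(\frac Ls\Big)^{p'}=T\,\frac{L^{p'-1}\Gamma(L+1)}{\Gamma(L+p')}\sum_{s=1}^L\frac{\Gamma(s+p'-1)}{s^{p'-1}\Gamma(s+1)}.
$$

The fraction before the last sum tends to one, and the summand is asymptotic to $1/s$. By (2.2),

$$
z_{\mathsf{Rob}}\le X=(1+o_L(1))\,(T\ln L)^{1/p'}.\tag{5.1}
$$

**The adjustable value.** By Theorem 2.1, $z_{\mathsf{AR}}=\sum_i\Lambda_i^{1/p'}$ for an optimal assignment, where $\Lambda_i=\sum_{j\in S_i}d_j^{p'}$ is the load of row $i$. Order the rows by non-increasing load. By strict concavity, moving a column to another row of at least equal load would lower the cost. So every column is assigned to the first row in its support.

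Call the first leaf in the subtree of a node its *leader*. For an internal node $w$ of depth $t$, list its children $w_1,\dots,w_L$ in the order of their leaders. The leader of $w_\ell$ receives every column $(w,S)$ with $w_\ell\in S$ and $w_1,\dots,w_{\ell-1}\notin S$. Summing over these sets under the integral sign shows that its load is at least

$$
L^{-tp'}\int_0^1\xi^{p'-1}(1-\xi)^{\ell-1}\,d\xi=L^{-tp'}\,\frac{\Gamma(p')\Gamma(\ell)}{\Gamma(\ell+p')}.
$$

For $\ell\ge2$, the node $w_\ell$ is the highest node with its leader. Hence different pairs $(w,\ell)$ with $\ell\ge2$ give different rows. There are $L^t$ nodes at depth $t$, and $\Gamma(\ell)/\Gamma(\ell+p')\sim\ell^{-p'}$. Therefore

$$
z_{\mathsf{AR}}\ge T\sum_{\ell=2}^L\Big(\frac{\Gamma(p')\Gamma(\ell)}{\Gamma(\ell+p')}\Big)^{1/p'}=(1+o_L(1))\,\Gamma(p')^{1/p'}\,T\ln L.\tag{5.2}
$$

Both dimensions are at most $2^LL^T$, so we can choose $T$ with $T\ln L\ge\ln k-O_L(1)$. Divide (5.2) by (5.1), let $k\to\infty$, and then let $L\to\infty$. ∎

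## 6 Constant-Factor Approximation for $q\le p$

We next give an algorithm that matches Theorem 3.1.

**Theorem 6.1.** *Fix $p>1$, rational or infinite, and a finite rational $q\le p$. Suppose that (1.1) is feasible and bounded. For every $\epsilon>0$, a linear program of size polynomial in the input and $1/\epsilon$ yields a feasible $x$ and a number $\hat z\le c^Tx+Q(h-Ax)$ such that*

$$
z_{\mathsf{AR}}\le(\rho+\epsilon)\,\hat z\quad\text{if }\bar B=0,\qquad z_{\mathsf{AR}}\le(2^{1+2/\theta}\rho+\epsilon)\,\hat z\quad\text{in general}.
$$

For $j\in N_i$ let $\mu_{ij}=(d_j/W_{ij})^{p'}$, and let $\mu_i(S)=\sum_{j\in S}\mu_{ij}$. Define

$$
\begin{aligned}
\widetilde Q(g)=\max\ \ &z\\
&z=d^Ty,\qquad\bar By\le g,\qquad y\ge0,\\
&\sum_{j\in S}d_jy_j\le z^{1-\theta}g_i^\theta\,\mu_i(S)^\alpha\qquad\forall i,\ \forall S\subseteq N_i.
\end{aligned}\tag{6.1}
$$

The constraints are jointly convex in $(y,z,g)$.

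For $p=q$ they have a simple meaning. The static constraint $\|W_i\circ y\|_p\le g_i$ tests $W_i\circ y$ against all unit vectors of $\ell_{p'}$. Program (6.1) tests it only against the normalized restrictions of the single vector $(d_j/W_{ij})_j$. Its solution $y$ serves as a certificate of value, and the actual recourse is computed after $B$ is observed.

For $J\subseteq[n]$, let $d_J$ agree with $d$ on $J$ and be zero elsewhere. We first prove a rounding lemma.

**Lemma 6.2.** *Let $w_{iS}\ge0$, for $S\subseteq N_i$, satisfy $\sum_{(i,S):\,j\in S}w_{iS}\ge1$ for all $j\in J$. Then*

$$
\Phi(g,d_J)^\theta\le\frac1\alpha\sum_{i,S}w_{iS}\,g_i^\theta\mu_i(S)^\alpha.
$$

*Proof.* Give each pair $(i,S)$ with $w_{iS}>0$ an independent exponential clock of rate $w_{iS}$. Send each $j\in J$ to the earliest pair whose set contains it. Let $S'\subseteq S$ be the set that $(i,S)$ receives, and write $w=w_{iS}$.

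Given that this clock rings at time $\tau$, a column of $S$ belongs to $S'$ with probability at most $\exp(-(1-w)\tau)$. By Jensen's inequality,

$$
\mathbb E\,\mu_i(S')^\alpha\le\mu_i(S)^\alpha\int_0^\infty w\exp\big(-w\tau-\alpha(1-w)\tau\big)\,d\tau=\frac{w\,\mu_i(S)^\alpha}{\alpha+(1-\alpha)w}\le\frac w\alpha\,\mu_i(S)^\alpha.
$$

Merging the sets received by pairs with the same row produces an assignment. This does not increase the cost, because $t\mapsto t^\alpha$ is subadditive. ∎

**Lemma 6.3.** *If $\bar B=0$, then $\widetilde Q\le Q\le\rho\,\widetilde Q$. In general, $2^{-1-1/\theta}\widetilde Q\le Q\le2^{1/\theta}\rho\,\widetilde Q$.*

*Proof.* We start with the lower bounds on $Q$. Let $(y,z)$ be feasible in (6.1). If $d_J$ has an assignment, summing the constraints over an optimal one gives

$$
\sum_{j\in J}d_jy_j\le z^{1-\theta}\,\Phi(g,d_J)^\theta.\tag{6.2}
$$

For $\bar B=0$, take $J=[n]$. Theorem 2.1 then gives $z\le Q(g)$.

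For general $\bar B$, let $v$ and $B=\bar B+W\circ\Delta$ be feasible in (2.1), and let $J=\{j\mid(\bar B^Tv)_j<d_j/2\}$. The columns outside $J$ contribute at most $2v^T\bar By\le2g^Tv$ to $z$. Since $(W\circ\Delta)^T(2v)\ge d_J$, Lemma 2.4 and (6.2) show that the columns in $J$ contribute at most $z^{1-\theta}(2g^Tv)^\theta$. One of the two contributions is at least $z/2$, so $z\le2^{1+1/\theta}g^Tv$.

For the upper bounds, fix a number $z>\widetilde Q(g)$. Maximize $d^Ty$ subject to the inequalities in (6.1), with this $z$ held constant. The value of this linear program is less than $z$. Otherwise a solution could be scaled down to satisfy $d^Ty=z$, and it would be feasible in (6.1).

By duality, there are $u,w\ge0$ such that

$$
\frac{(\bar B^Tu)_j}{d_j}+\sum_{(i,S):\,j\in S}w_{iS}\ge1\quad\forall j,\qquad g^Tu+z^{1-\theta}\sum_{i,S}w_{iS}\,g_i^\theta\mu_i(S)^\alpha<z.
$$

If $\bar B=0$, Lemma 6.2 and Theorem 2.1 give $Q(g)\le\alpha^{-1/\theta}z=\rho z$.

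In general, let $\sigma=g^Tu/z\in[0,1)$ and $J=\{j\mid(\bar B^Tu)_j<d_j/2\}$. Lemma 6.2 applies to $2w$ and $J$, and gives

$$
\Phi(g,d_J)\le(2(1-\sigma))^{1/\theta}\rho z\le(1-\sigma)\,2^{1/\theta}\rho z.
$$

Let $(v,\Delta)$ be given by Lemma 2.2 for $d_J$. Then $2u+v$ is feasible in (2.1) with $B=\bar B+W\circ\Delta$. Hence

$$
Q(g)\le2\sigma z+(1-\sigma)2^{1/\theta}\rho z\le2^{1/\theta}\rho z.
$$

In both cases, let $z\downarrow\widetilde Q(g)$. ∎

**Proof of Theorem 6.1.** Let $\eta=1$ if $\bar B=0$, and $\eta=2^{-1-1/\theta}$ otherwise. Maximize $c^Tx+\eta z$ subject to $x\ge0$, $g=h-Ax\ge0$ and the constraints of (6.1).

By Lemma 6.3, the objective at any feasible point is at most $c^Tx+Q(h-Ax)$. The same lemma and $c^Tx\ge0$ show that $z_{\mathsf{AR}}$ is at most $\rho$ times the optimum if $\bar B=0$, and at most $2^{1+2/\theta}\rho$ times the optimum in general. Appendix B finds a feasible point within a factor $1+O(\delta)$ of the optimum, using a linear program of size polynomial in the input and $1/\delta$. Let $\hat z$ be its objective value. ∎

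## 7 Comparison with Column-wise and Constraint-wise Sets

Our analysis also sharpens the bound of [1] on part of the class studied there. Let $e_i$ denote the $i$-th unit vector.

**Corollary 7.1.** *Let $1<p<\infty$. Let $\mathcal U$ consist of the matrices whose $i$-th row lies in $\{W_i\circ\xi\mid\xi\ge0,\ \|\xi\|_{p'}\le1\}$ and whose $j$-th column lies in $\mathcal C_j$, for all $i$ and $j$. Suppose each $\mathcal C_j$ is compact, convex and down-monotone, and contains $W_{ij}e_i$ for every $i$. Then the adaptivity gap satisfies the bound (4.1). For ellipsoidal rows ($p=2$), it is at most $(1+o(1))\sqrt{\ln k}$.*

*Proof.* The row projections, and hence $R$, are those of (1.3) with $\bar B=0$. The proof of (4.1) uses only the matrices $W\circ\Delta$ from Lemma 2.2. These satisfy the row constraints. Each of their columns has at most one non-zero entry, which is at most $W_{ij}$. They therefore belong to $\mathcal U$. ∎

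The factor $\log n$ in [1] can be read as the limit of our constant $\Gamma(p')^{1/p'}\le p'$ as $p\to1$. Indeed, take a product of column simplices, which is the case $p=q=1$, and replace the row exponent $\infty$ by $p'=\ln n$. This changes the value of (2.2) by at most a constant factor. The matrices of Lemma 2.2 still have column sums at most one, so (4.1) gives a gap of $O(\log n\log k)$.

The upper bounds of Theorem 4.1 also hold in two variants of the model.

- *Signed perturbations.* Allow $\Delta$ to have negative entries, provided that $\bar B+W\circ\Delta\ge0$. This leaves $R$ unchanged and can only decrease $Q$.
- *Uncertain objective.* Let $d$ range over a compact convex subset of $\mathbb R^n_+$, independently of $B$, as in [1]. By the minimax theorem, the static second-stage value is the minimum of $R(g)$ over $d$. The adjustable value is the infimum of $Q(g)$ over $d$, and our bound holds for each $d$.

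## 8 Conclusion

For weighted operator-norm uncertainty with $p>1$, static solutions lose only a sublogarithmic factor when $p\le q$, and can lose a polynomial factor when $q<p$. For the spectral norm the worst-case loss is $(1+o(1))\sqrt{\ln\min(m,n)}$. A linear program reduces this loss to a constant. With a zero nominal matrix it achieves $2+\epsilon$, and no factor below $2$ is achievable for the optimal value unless $\mathsf P=\mathsf{NP}$.

We have not determined the best constant with a non-zero nominal matrix. We also do not know whether an efficient algorithm beats the static solution when $1<p<q<\infty$, where Lemma 2.3 does not apply.

## References

[1] P. Awasthi, V. Goyal, and B. Y. Lu. On the adaptivity gap in two-stage robust linear optimization under uncertain packing constraints. *Mathematical Programming*, 173:313–352, 2019. Preprint, 2015.

[2] A. Ben-Tal, L. El Ghaoui, and A. Nemirovski. *Robust Optimization*. Princeton University Press, 2009.

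[3] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99:351–376, 2004.

[4] D. Bertsimas and M. S. Copenhaver. Characterization of the equivalence of robustification and regularization in linear and matrix regression. *European Journal of Operational Research*, 270:931–942, 2018.

[5] D. Bertsimas, V. Goyal, and B. Y. Lu. A tight characterization of the performance of static solutions in two-stage adjustable robust linear optimization. *Mathematical Programming*, 150:281–319, 2015.

[6] D. Bertsimas, L. Na, B. Stellato, and I. Wang. The benefit of uncertainty coupling in robust and adaptive robust optimization. arXiv:2302.10369, 2023.

[7] N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In *Proceedings of STOC*, 2013.

[8] J. Cardinal and C. Dumeunier. Set covering problems with general objective functions. arXiv:0802.2184, 2008.

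[9] L. El Ghaoui and H. Lebret. Robust solutions to least-squares problems with uncertain data. *SIAM Journal on Matrix Analysis and Applications*, 18:1035–1064, 1997.

[10] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.

[11] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40:219–234, 2004.

[12] E. Gagliardo. On integral transformations with positive kernel. *Proceedings of the American Mathematical Society*, 16:429–434, 1965.

## A Proof of Lemma 2.3

The triples $(s,P,K)$ form a compact set, and strictly positive matrices are dense among the admissible ones. We may therefore assume $\Delta>0$. If $p=\infty$, then $r=q$, and we take $s=\Delta e$ and $P_{ij}=\Delta_{ij}/s_i$.

Let $p<\infty$ and $\lambda=\|\Delta\|_{p\to q}\le1$. Choose $y\ge0$ with $\|y\|_p=1$ such that $w=\Delta y$ has $\|w\|_q=\lambda$. Then $w>0$, and the Lagrange condition reads

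$$
\sum_i\Delta_{ij}w_i^{q-1}=\lambda^qy_j^{p-1}\qquad\forall j.
$$

The multiplier is identified by multiplying by $y_j$ and summing. In particular $y>0$. Set

$$
P_{ij}=\frac{\Delta_{ij}y_j}{w_i},\qquad K_{ij}=\frac{\Delta_{ij}w_i^{q-1}}{\lambda^qy_j^{p-1}},\qquad s_i=\lambda^{q/p}w_i^{1-q/p}.
$$

The rows of $P$ and the columns of $K$ sum to one, and $s_iP_{ij}^{1/p'}K_{ij}^{1/p}=\Delta_{ij}$. Since $1-q/p=q/r$, we have $\|s\|_r=\lambda^{q/p+q/r}=\lambda\le1$. ∎

## B A Linear Program of Polynomial Size

If $W=0$, then (6.1) is already a small linear program. Otherwise, fix a small $\delta>0$. Let $\mu_{\min}$ be the minimum of the $\mu_{ij}$ and $\mu_{\mathrm{tot}}$ their sum. Put $\kappa_1=\mu_{\min}^{-1/p'}$, and let $\kappa_0$ be the largest power of $1+\delta$ with $2\kappa_0^\theta\mu_{\mathrm{tot}}^\alpha\le\delta/m$.

Let $\tau$ and $\kappa$ range over the powers of $1+\delta$ in $[\mu_{\min},(1+\delta)\mu_{\mathrm{tot}}]$ and $[\kappa_0,(1+\delta)\kappa_1]$, respectively. Both grids have polynomial size. Replace the subset constraints in (6.1) by variables $\lambda_i\ge0$ and the constraints

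$$
\lambda_i\le(1-\theta)\kappa^\theta z+\theta\kappa^{\theta-1}g_i\qquad\forall i,\kappa,\tag{B.1}
$$

$$
\sum_{j\in N_i}\big(d_jy_j-\alpha\tau^{\alpha-1}\mu_{ij}\lambda_i\big)_+\le(1-\alpha)\tau^\alpha\lambda_i\qquad\forall i,\tau.\tag{B.2}
$$

Auxiliary variables make (B.2) linear. It is equivalent to

$$
\sum_{j\in S}d_jy_j\le\lambda_i\big((1-\alpha)\tau^\alpha+\alpha\tau^{\alpha-1}\mu_i(S)\big)\qquad\forall S\subseteq N_i.
$$

Tangents lie above concave functions. So the choice $\lambda_i=z^{1-\theta}g_i^\theta$ shows that this linear program relaxes (6.1).

Conversely, take a feasible point with $z>0$. For non-empty $S$, choosing $\tau\in[\mu_i(S),(1+\delta)\mu_i(S)]$ gives

$$
\sum_{j\in S}d_jy_j\le(1+\delta)\lambda_i\mu_i(S)^\alpha.
$$

Also, (B.1) gives $\lambda_i\le\kappa^\theta z$ for every grid point $\kappa\ge g_i/z$. There are three kinds of rows.

- If $g_i/z>\kappa_1$, the constraints of (6.1) for row $i$ hold, because their right-hand sides are at least $z$ for non-empty $S$.
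- If $\kappa_0\le g_i/z\le\kappa_1$, they hold up to a factor $(1+\delta)^2$.
- If $g_i/z<\kappa_0$, then $\sum_{j\in N_i}d_jy_j\le\delta z/m$.

For every row of the third kind, set $y_j=0$ on $N_i$. This loses at most $\delta z$ in total. Then multiply $y$ by $\big((1-\delta)/(1+\delta)^2\big)^{1/\theta}$. The result is feasible in (6.1) for the same $g$, and its value is at least $(1-O(\delta))z$.

Finally, round the coefficients $(1-\theta)\kappa^\theta$, $\theta\kappa^{\theta-1}$, $\alpha\tau^{\alpha-1}\mu_{ij}$ and $(1-\alpha)\tau^\alpha$ up to rationals, each by a factor of at most $1+\delta$. The program remains a relaxation, and the additional loss is a factor $1+O(\delta)$. No coefficient depends on $g$, so substituting $g=h-Ax$ gives the linear program required in Theorem 6.1. ∎
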